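# Approximation schemes for low-rank polynomial programming: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix a rational polynomial $f$ in $k$ variables, of arbitrary sign, and consider minimizing $f(Lx)$ over a polytope, where the polytope and the affine map $L$ are the input. We prove that there are only two possibilities. Either there is a fully polynomial time approximation scheme (FPTAS), which determines the sign of the optimum and finds a solution of small relative error whenever the optimum is non-zero, or the optimum is NP-hard to approximate within a factor exponential in the input size. The only obstruction to an FPTAS is a degeneration of $f$ that behaves like the variance of a random variable. One can decide from $f$ which case applies. The result extends to parametrized families of fixed degree and to instances whose values $Lx$ lie in a fixed polyhedron.

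**Keywords** Low-rank optimization · Approximation scheme · Dichotomy · Tropical convexity

**Mathematics Subject Classification** 90C26 · 90C60 · 68W25 · 14P10

## 1 Introduction

Minimizing a polynomial over a polytope is NP-hard even if the objective depends on only two affine functions $y_1,y_2$ of the variables. The standard examples are $y_2-y_1^2$ [17] and $y_1y_2$ [14]. For the product, however, Kern and Woeginger [12] found an FPTAS with a strong guarantee: it determines the sign of the optimum $z^*$ and makes an error of at most $\varepsilon|z^*|$. They observed that their method handles other objectives with well-behaved level curves, and left open how far such a guarantee extends.

Later work has produced sufficient conditions. There are schemes for products of non-negative functions [7], for certain monotone quasi-concave functions [8], and for monotone functions of bounded growth [15]. Hildebrand, Weismantel and Zemmer [11] treat a class of sign-changing objectives over integer points in fixed dimension. Here we give a condition that is necessary and sufficient for polynomials of fixed rank and degree, unless P = NP.

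Fix a rational polyhedron $\Delta\subseteq\mathbb R^k$ with non-empty interior, for instance $\mathbb R^k$ or $\mathbb R^k_+$. Fix also a rational polynomial $f_\theta(y)$ in $y\in\mathbb R^k$ and finitely many parameters $\theta$, of degree at most $d\ge1$ in $y$. A single objective is the case without parameters. We study

$$z^*=\min\{f_\theta(Lx)\mid x\in P\}. \tag{1.1}$$

The input consists of a rational $\theta$, a non-empty rational polytope $P=\{x\mid Ax\le b\}$ of any dimension, and a rational affine map $L$ with $L(P)\subseteq\Delta$.

To state the condition we homogenize. Let

$$F_\theta(Y)=Y_0^d\,f_\theta(Y_1/Y_0,\dots,Y_k/Y_0),\qquad \Gamma=\{\lambda(1,y)\mid \lambda>0,\ y\in\operatorname{int}\Delta\}.$$

For $D\ge2$ let $\mu(s)=(1,s,\dots,s^D)$, and let $K_D$ be the convex hull of the *moment curve* $\mu([0,1])$. Its points $m=(m_0,\dots,m_D)$ are the moment vectors of random variables with values in $[0,1]$.

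A *degeneration of order $D$* is a form $G(m)$ that is a coefficientwise limit of forms $F_\theta\circ M$, where $\theta$ ranges over real vectors and $M$ over linear maps with $M(K_D)\subseteq\Gamma$. We call $G$ a *variance* if it vanishes on the moment curve and is positive on the rest of $K_D$. The model example is $m_0m_2-m_1^2$.

**Theorem 1.1** *There is a computable number $D_0=D_0(k,d)$ such that the following holds for all $f$ and $\Delta$ as above.*

*(a) Suppose no degeneration of order at most $D_0$ is a variance. Then a deterministic algorithm decides whether $z^*<0$, $z^*=0$ or $z^*>0$. If $z^*\ne0$, it also computes a rational $x\in P$ with $f_\theta(Lx)\le z^*+\varepsilon|z^*|$. Its running time is polynomial in the size of (1.1) and $1/\varepsilon$.*

*(b) Suppose some degeneration is a variance. Then there is $c>0$ such that, given an instance of size $\sigma$ and a rational $t>0$, it is NP-hard to distinguish $z^*\le t$ from $z^*>2^{c\sigma}t$.*

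*Given $f$ and $\Delta$, one can decide whether the hypothesis of (a) holds.*

When $z^*=0$ the algorithm only reports this fact. A rational minimizer need not exist, as $(y^2-2)^2$ shows.

We prove (a) in Sect. 2 and (b) in Sect. 3. Section 4 contains examples. For instance, $1+(y_1y_2-1)^2$ admits an FPTAS, whereas $1+(y_2-y_1^2)^2$ is inapproximable.

*Remark* One may instead measure the error relative to the range of the objective. This gives approximation schemes for quadratics with few negative eigenvalues [5, 20] and for integer polynomial programs in fixed dimension [10]. Such a guarantee is unaffected by adding a constant to the objective and need not reveal the sign of $z^*$.

We use the following standard facts [1, 2].

* **(R1)** The first-order theory of the reals is decidable and has quantifier elimination. A sentence true over $\mathbb R$ is true over every real closed field.
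* **(R2)** For fixed degree and number of variables, a system of polynomial inequalities can be tested for solvability, and a solution approximated to a given number of bits, in polynomial time. A solvable strict system has a rational solution of size linear in the coefficient size, computable in polynomial time.
* **(R3)** If $g,h$ are polynomials and $h$ vanishes at all zeros of $g$ in a compact semialgebraic set, then $|g|\ge c|h|^e$ on that set for some $c,e>0$ (Łojasiewicz).

The existence of a variance of given order is a first-order statement. Hence the last assertion of the theorem follows from (R1).

## 2 The algorithm

Throughout this section we assume the hypothesis of (a). The number $D_0$ is specified in the proof of Lemma 2.2. Constants may depend on $f$ and $\Delta$.

Let $Q=L(P)$. We show that if $z^*$ lies noticeably above a level $t$, then polynomially many halfspaces separate $Q$ from the points of value at most $t$. We then find such halfspaces by linear programming.

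Positive vectors $a_1,\dots,a_R$ *grow at rate $C$* in coordinates $z_1,\dots,z_r$ if

$$\frac{z_{j+1}(a_{i+1})}{z_j(a_{i+1})}\ \ge\ C\,\frac{z_{j+1}(a_i)}{z_j(a_i)}\qquad(i<R,\ j<r).$$

The first lemma is a variant of a theorem of Pór [18]. We include a proof because we need the coordinates to be determined by other members of the sequence.

**Lemma 2.1** *For $r\ge2$, $R$ and $C>1$ there is $R'$ with the following property. Take $R'$ vectors in an $r$-dimensional space, any $r$ of them independent. Then some $R$ of them, $a_1,\dots,a_R$, are positive and grow at rate $C$ in suitable linear coordinates $z_1,\dots,z_r$. Each $z_j$ vanishes on $r-1$ of the remaining vectors.*

*Proof* By Ramsey's theorem we may pass to a long subsequence in which all increasing $r$-tuples have determinants of one sign, say positive.

Consider an increasing $(r+2)$-tuple and $j<r$. Let $b,a,a',b'$ be its members in positions $j,\dots,j+3$. Write $[u,v]$ for the determinant obtained by replacing these four members with $u,v$, and put

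$$\chi_j=\frac{[b,a'][a,b']}{[b,a][a',b']}.$$

By Ramsey's theorem again, we may assume that the truth of $\chi_j\ge2$ does not depend on the tuple.

In fact $\chi_j\ge 2$ then holds for every $j$. Fix the $r-2$ outer members and take five vectors $c_1,\dots,c_5$ in order between them. Modulo the outer members, $c_i$ is a positive multiple of $c_1+x_ic_5$ for $i\le4$, where $0=x_1<x_2<x_3<x_4$. The values of $\chi_j$ for $c_2,\dots,c_5$ and for $c_1,\dots,c_4$ are

$$\frac{x_4-x_2}{x_3-x_2}\qquad\text{and}\qquad\frac{x_3}{x_2}\cdot\frac{x_4-x_2}{x_4-x_3}.$$

At least one of these is at least 2.

Let $b_1,\dots,b_{r-1}$ be the first and $b'_2,\dots,b'_r$ the last members of the subsequence. Put

$$z_j(a)=\det(b_1,\dots,b_{j-1},a,b'_{j+1},\dots,b'_r).$$

These forms are positive on every member $a$ in between. They are independent, since their values on $b_1,\dots,b_{r-1},a$ form a non-singular triangular matrix. From one such member to the next, $z_{j+1}/z_j$ is multiplied by a value of $\chi_j$. It remains to keep every $\lceil\log_2C\rceil$-th member. □

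For a form $H=\sum c_\alpha z^\alpha$ let $N(z)=\max_\alpha|c_\alpha z^\alpha|$ denote the size of its largest term. The next lemma is the only place where the absence of variances is used.

**Lemma 2.2** *Let $2\le r\le k+1$. There are constants $R,C$ such that the following holds for all $\theta$ and all linear maps $B:\mathbb R^r\to\mathbb R^{k+1}$, with $H=F_\theta\circ B\ne0$. Let $a_1,\dots,a_R$ be positive, grow at rate $C$, and satisfy*

$$Ba_i\in\Gamma,\qquad H(a_i)\le N(a_i)/C.$$

*For each set $I$ of $r+1$ indices let $q_I\in\operatorname{conv}\{a_i\mid i\in I\}$. Then some convex combination $p$ of the points $q_I$ satisfies $H(p)\le-N(p)/2$.*

*Proof* Take $R$ large enough for the pigeonhole argument below, and suppose the statement fails for every $C>1$. The germs of semialgebraic functions of $\omega\to+\infty$ form a real closed field. By (R1) there is a counterexample over this field with $C=\omega$. Every non-zero germ $x$ has the form $\bar x\,\omega^{e}(1+o(1))$ with $\bar x\ne0$ real and $e$ rational. We write $\deg x=e$ and apply this notation to vectors coordinatewise.

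For $u\in\mathbb Q^r$ and $c_\alpha\neq0$ put $\lambda_\alpha(u)=\deg c_\alpha+\langle\alpha,u\rangle$. Let $S(u)$ be the set of *dominant* exponents, those maximizing $\lambda_\alpha(u)$, and let

$$H_u(z)=\sum_{\alpha\in S(u)}\bar c_\alpha z^\alpha=\lim_{\omega\to\infty}\omega^{-\max_\alpha\lambda_\alpha(u)}H(\omega^{u_1}z_1,\dots,\omega^{u_r}z_r).$$

The hyperplanes $\lambda_\alpha=\lambda_{\alpha'}$ with $\alpha\ne\alpha'$ are called *walls*. Write $\Gamma=\{Y\mid\ell_\nu(Y)>0\text{ for all }\nu\}$ with finitely many linear forms $\ell_\nu$. Dominant terms of $\ell_\nu\circ B$ are defined in the same way.

Let $u^i=\deg a_i$. Classify these points by their position relative to each wall (on it, or on which side) and by the dominant terms of each $\ell_\nu\circ B$. The number of classes is bounded. So we may keep $r(r+1)$ points of one class, and renumber them in order.

The vector $w^\circ=u^2-u^1$ has strictly increasing entries and is orthogonal to all differences of elements of $S(u^1)$. Similarly, two terms of $\ell_\nu\circ B$ cannot both be dominant at $u^1$ and $u^2$. Hence $\ell_\nu\circ B$ has a single dominant term there, and its coefficient is positive because $Ba_1\in\Gamma$.

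Let $U$ be the set of $u$ at which every $\ell_\nu\circ B$ has this same single dominant term. It is open and convex. It is also *max-closed*, meaning closed under coordinatewise maxima and under adding multiples of $\mathbf 1$. (This is tropical convexity [6].)

For $u\in U$, the map $B\operatorname{diag}(\omega^{u})$ sends any compact subset of the open positive orthant into $\Gamma$ once $\omega$ is large. Thus $H_u\circ M$ is a degeneration whenever $M$ maps $K_D$ into that orthant. Put $Z_u=\{z>0\mid H_u(z)\le0\}$.

*Step 1. Let $u\in U$, and let $\beta,w$ be integer vectors with*

$$\langle\beta,\mathbf 1\rangle=\langle\beta,w\rangle=0,\qquad\sum_j\beta_jw_j^2>0,\qquad\max w-\min w\le D_0 .$$

*If $w$ is orthogonal to the differences of $S(u)$, then $z^\beta$ attains no maximum on $Z_u$.*

Suppose $z^\circ$ is a maximizer. Then $H_u(z^\circ)=0$, since $z^\beta$ has no local maximum in the open orthant. Adding a multiple of $\mathbf 1$ to $w$ preserves the assumptions, so let $\min w=0$. For small $\rho>0$ define $M$ by

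$$M\mu(s)=\big(z_j^\circ(1+\rho s)^{w_j}\big)_{j\le r}.$$

By the orthogonality assumption, $H_u\circ M$ vanishes on the moment curve.

Any other point $m\in K_{D_0}$ is the moment vector of a non-constant random variable $T$. Let $X=1+\rho T$, with variance $v>0$. Taylor expansion about the mean gives

$$\log\mathbb E X^{w_j}=w_j\log\mathbb EX+\big(\tfrac12w_j(w_j-1)+O(\rho)\big)v,$$

uniformly in $T$. Therefore

$$\log\frac{(Mm)^\beta}{(z^\circ)^\beta}=\Big(\tfrac12\sum_j\beta_jw_j^2+O(\rho)\Big)v>0.$$

It follows that $H_u(Mm)>0$. So $H_u\circ M$ is a variance, a contradiction.

*Step 2. Some vertex of $\operatorname{conv}S(u^1)$ has a negative coefficient.*

The inequality $H(a_1)\le N(a_1)/\omega$ gives $H_{u^1}(\bar a_1)\le0$. For a face $\Phi$ of $\operatorname{conv}S(u^1)$, let $H_\Phi$ consist of the terms of $H_{u^1}$ with exponents in $\Phi$. Then $H_\Phi=H_u$ for some $u\in U$ near $u^1$. Let $\Lambda_\Phi$ be the space orthogonal to all differences in $\Phi$. Choose a minimal face $\Phi$ for which $H_\Phi$ takes a non-positive value on the open orthant. Suppose it is not a vertex.

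We first show that $\log Z_u$ is compact modulo $\Lambda_\Phi$. For a face $\Psi$, let $h_\Psi$ be $H_\Psi$ divided by the size of its largest term. As a function of $\log z$, it is continuous and $\Lambda_\Psi$-invariant. Along a sequence tending to infinity in $\Lambda_\Psi^\perp$ with convergent directions, the terms outside some proper face $\Psi'$ become negligible, so $h_\Psi-h_{\Psi'}\to0$. By minimality, $h_\Psi>0$ for all proper faces $\Psi$ of $\Phi$. Induction on the dimension gives $\inf h_\Psi>0$ for these faces. Hence $h_\Phi>0$ outside a set that is compact modulo $\Lambda_\Phi$, as required.

The space $\Lambda_\Phi$ contains $\mathbf 1$ and $w^\circ$. If it were closed under coordinatewise squaring, it would be closed under coordinatewise products. It would then contain all powers of $w^\circ$ and equal $\mathbb R^r$, making $\Phi$ a vertex. So there are integer vectors $w\in\Lambda_\Phi$ and $\beta\in\Lambda_\Phi^\perp$ with $\sum\beta_jw_j^2>0$.

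For given $k,d$, only finitely many spaces $\Lambda_\Phi$ can occur. We fix such a pair $w,\beta$ for each of them and let $D_0\ge2d$ bound all the numbers $\max w-\min w$. This defines $D_0$ computably. By compactness $z^\beta$ attains a maximum on $Z_u$, contrary to Step 1. Thus $\Phi$ is a vertex, and its coefficient is negative.

*Step 3. Let $u\in U$, and let $\operatorname{conv}S(u)$ be a segment whose endpoints $\alpha^-$ and $\alpha^+$ have a negative and a positive coefficient, respectively. Then the halfspace $W=\{\lambda_{\alpha^+}\le\lambda_{\alpha^-}\}$ is max-closed.*

Put $\beta=\alpha^+-\alpha^-$. Then $H_u(z)=z^{\alpha^-}\phi(z^\beta)$, where $\phi$ is continuous, negative near 0 and positive near infinity. So $z^\beta$ attains a maximum on $Z_u$. If $\beta$ had two positive entries $\beta_i,\beta_j$, the vector $w=\beta_je_i-\beta_ie_j$ would contradict Step 1. Hence $\beta$ has a single positive entry, and $W$ is given by

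$$\beta_iu_i\le\text{const}+\sum_{j\ne i}|\beta_j|u_j,\qquad\beta_i=\sum_{j\ne i}|\beta_j|.$$

This set is max-closed.

*Step 4. Let $\mathcal T$ be the smallest max-closed set containing the points $u^i$. If $v\in\mathcal T$ lies on no wall, its dominant term has a negative coefficient.*

Suppose not. By Step 2, there are open sets arbitrarily near $u^1$ on which the single dominant term is negative. Choose $u'\in U$ in such a set, on no wall, so that

* no wall strictly separates $u'$ from $u^1$, and
* the segment $[u',v]$ meets no intersection of two distinct walls.

Since $\mathcal T\subseteq U$, the segment lies in $U$. At some point $u$ of it, the dominant coefficient changes from negative to positive. This point lies on exactly one wall, so $S(u)$ is collinear and Step 3 applies.

The resulting halfspace $W$ contains $u'$ but not $v$. It contains $u^1$ by the choice of $u'$, and hence all $u^i$, since they belong to one class. As $W$ is max-closed, $v\in\mathcal T\subseteq W$, a contradiction.

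*Step 5. Construction of $p$.*

Split the indices into $r$ consecutive blocks of size $r+1$, and let $q_1,\dots,q_r$ be the corresponding points $q_I$. Put $v^i=\deg q_i$ and $g^i_j=v^i_{j+1}-v^i_j$. The ratio $z_{j+1}/z_j$ at $q_i$ lies between its extreme values on the block. Hence $g^i_j$ is strictly increasing in $i$.

Choose a rational $v$ on no wall with $g^j_j<v_{j+1}-v_j<g^{j+1}_j$ for all $j<r$, and put

$$p=\sum_{i=1}^r\omega^{\,v_i-v^i_i}\,q_i .$$

The $i$-th summand has degree $v_i$ in coordinate $i$. Summing the chosen inequalities shows that it has degree less than $v_j$ in every other coordinate $j$. Thus $\deg p=v$.

As $p$ is a non-negative combination of the positive vectors $a_i$, we have $v\in\mathcal T$. Step 4 gives $H(p)=-(1+o(1))N(p)$. Rescaling $p$ to a convex combination contradicts the choice of our counterexample. □

We can now bound the number of halfspaces. Call a set *free* if its convex hull is disjoint from a given convex set $Q$.

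**Lemma 2.3** *Let $t\ne0$ and $0<\varepsilon\le1$, and let $Q\subseteq\mathbb R^k$ be compact and convex with $f_\theta>t+\varepsilon|t|$ on $Q$. Let $X\subseteq\operatorname{int}\Delta$ consist of rational points of size at most $\sigma$ at which $f_\theta\le t$. Then $X$ is a union of $(\sigma/\varepsilon)^{O(1)}$ free sets.*

*Proof* Identify $y$ with $(1,y)$. Let $V$ be the span of $X$, let $r=\dim V$, and replace $Q$ by $Q\cap V$. Let $\eta$ be the largest fraction of $X$ contained in a free subset. We show that $\eta=\Omega((\varepsilon/\sigma)^r)$. Since $|X|\le2^{O(\sigma)}$, repeatedly removing a largest free subset then proves the lemma.

We use induction on $r$, the case $r=1$ being trivial. Take $R,C$ from Lemma 2.2, increasing $C$ so that $C\ge2R^d$, and take $R'$ from Lemma 2.1. If a proper subspace of $V$ contains a fraction $1/(4rR'^{\,r})$ of $X$, we are done by induction. Otherwise draw $R'$ points of $X$ independently and uniformly. We consider three events.

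*(i) Some $r$ sample points are linearly dependent.* This has probability at most $1/4$.

*(ii) Some $r+1$ sample points form a free set.* This has probability $O(\eta)$, by an argument as in [4]. For a free set $Y$, let $\varphi_Y$ be the linear form on $V$ of least Euclidean norm with $\varphi_Y\le0$ on $Q$ and $\varphi_Y\ge1$ on $Y$. If $Y$ has $r+1$ members, Helly's theorem shows that some $r$ of them, $Y'$, give the same form. The remaining member then lies in the free set $\{a\in X\mid\varphi_{Y'}(a)\ge1\}$, which is determined by the other $r$.

*(iii) Some sample point is tame in coordinates $z_1,\dots,z_r$ on $V$, each of which vanishes on $r-1$ independent other sample points.* Here $a$ is *tame* if all $z_j(a)$ are non-zero and $N(a)<C|t|$, where $N$ refers to $F_\theta|_V$ in these coordinates. Scaling the coordinates does not affect this property.

To bound the probability of (iii), fix the coordinates. We may take each $z_j$ to be a determinant, so its non-zero values on $X$ have absolute value between $2^{-O(\sigma)}$ and $2^{O(\sigma)}$. As in the grid method of [16], group the points with non-zero coordinates by the signs of the $z_j$ and by the integers $\lfloor\log_{1+\varepsilon'}|z_j|\rfloor$. Here $\varepsilon'$ is a small constant times $\varepsilon$, so there are $O((\sigma/\varepsilon)^r)$ groups.

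If a group contains a tame point $a$, then on its convex hull each term of $F_\theta$ differs from its value at $a$ by $O(\varepsilon')C|t|$. Hence $f_\theta\le t+\varepsilon|t|$ on that hull, and the group is free. There are boundedly many ways to select the sample points involved. So (iii) has probability $O((\sigma/\varepsilon)^r\eta)$.

If $\eta$ is less than a small constant times $(\varepsilon/\sigma)^r$, some sample avoids all three events. Lemma 2.1 then yields coordinates and points $a_1,\dots,a_R$. None of these points is tame, so

$$F_\theta(a_i)\le|t|\le N(a_i)/C.$$

Since (ii) fails, the convex hull of any $r+1$ of them contains a point $q_I\in Q$. Lemma 2.2 gives $p\in Q$ with $f_\theta(p)\le-N(p)/2$.

The point $p$ is a convex combination of the $a_i$, one of which has weight at least $1/R$. All coordinates are positive, so $N(p)\ge R^{-d}C|t|\ge2|t|$. Thus $f_\theta(p)\le-|t|\le t$, contradicting $p\in Q$. □

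The next step finds the halfspaces. It uses the ellipsoid method as a learning algorithm with few mistakes (cf. [13]). We assume that $1/\varepsilon$ is an integer.

**Lemma 2.4** *Given an instance of (1.1) and a rational $t\ne0$, we can correctly assert one of $z^*>t$ and $z^*\le t+\varepsilon|t|$ in time polynomial in their size and $1/\varepsilon$.*

*Proof* Choose $\varrho\ge2$ and $0<\delta\le1$ of polynomial size such that

* $Q=L(P)$ lies in $\Omega'=[1-\varrho,\varrho-1]^k$, and
* $f_\theta$ changes by at most $\varepsilon|t|/3$ between points of $\Omega=[-\varrho,\varrho]^k$ at distance at most $\delta$.

For a list $Y$ of points, let $K(Y)$ be the set of affine functions $\varphi$ whose coefficients have absolute value at most $2k\varrho$ and which satisfy

$$\varphi\le0\ \text{ on }Q,\qquad\varphi\ge\delta/4\ \text{ on }Y.$$

We search for a member of $K(Y)$ by the ellipsoid method [9], with a fixed initial ball and precision. The separation routine tests the coefficient bounds, then the condition on $Q$ (a linear program), and then the points of $Y$ in order. It returns the first violation. There is a polynomial $h$, independent of $Y$, such that the method succeeds within $h$ steps whenever $K(Y)$ contains a ball of radius $\delta/(8k\varrho)$. We stop after $h$ steps and denote the result, if any, by $\varphi_Y$.

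The algorithm maintains a list $E$, initially empty, and repeats the following round.

1. Run this search for every sublist $Y$ of $E$ cut out by a closed halfspace. There are polynomially many in $|E|$, as $k$ is fixed.
2. Using (R2), look for $y\in\Delta\cap\Omega'$ with $f_\theta(y)\le t$ and $\varphi_Y(y)\le0$ for all functions found. If there is none, assert $z^*>t$ and stop.
3. Round $y$ to a rational point $a\in\operatorname{int}\Delta$ within distance $\delta/(16k^2\varrho)$, and append $a$ to $E$.

An assertion in step 2 is correct, since all $\varphi_Y$ are non-positive on $Q$. In step 3 we first move slightly towards a fixed interior point of $\Delta$. The size of $a$ is then at most a polynomial $\sigma$ that is independent of the round. Moreover,

$$f_\theta(a)\le t':=t+\varepsilon|t|/3,\qquad\varphi_Y(a)<\delta/4\ \text{ for all }\varphi_Y\text{ found}.$$

Suppose $z^*>t+\varepsilon|t|$. On the closed $\delta$-neighbourhood of $Q$ we have $f_\theta>t'+\varepsilon|t'|/4$. Apply Lemma 2.3 to this neighbourhood and to all rational points of $\Omega\cap\operatorname{int}\Delta$ of size at most $\sigma$ and value at most $t'$.

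We obtain affine functions $\varphi_1,\dots,\varphi_\tau$ with unit gradients, where $\tau$ is polynomially bounded. They are at most $-\delta/2$ on $Q$, and the halfspaces $W_j=\{\varphi_j\ge\delta/2\}$ cover all these points. Their coefficients have absolute value at most $k\varrho$. Consequently, for $Y=E\cap W_j$, the set $K(Y)$ contains the required ball around $\varphi_j$.

Each new point $a$ lies in some $W_j$. For $Y=E\cap W_j$, the search on the extended list $(Y,a)$ agrees with the search on $Y$ until it reaches $\varphi_Y$. It then rejects $\varphi_Y$ and takes at least one more step. Hence each $W_j$ receives at most $h$ points, and the algorithm stops within $\tau h+1$ rounds. If it has not stopped by then, we may assert $z^*\le t+\varepsilon|t|$. □

*Proof of Theorem 1.1(a)* The polytope $Q$ is a union of simplices whose vertices have polynomial size. The minimum over a simplex is defined by a fixed first-order formula in $\theta$ and the vertices. By (R1), $z^*$ is a root of a non-zero integer polynomial of bounded degree and polynomial size. So for a polynomially bounded $\sigma$,

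$$z^*=0\quad\text{or}\quad2^{-\sigma}\le|z^*|\le2^\sigma .$$

Let $\varepsilon\le1/2$. Apply Lemma 2.4 to all levels $t=\pm(1+\varepsilon)^j$ with $2^{-\sigma-3}\le|t|\le2^{\sigma+3}$. Consider the least level at which $z^*\le t+\varepsilon|t|$ is asserted. At the preceding level we have learnt a lower bound. If $t$ is the least positive level, the two bounds force $z^*=0$. Otherwise they determine the sign of $z^*$ and its value up to a factor $1+O(\varepsilon)$.

For $z^*\ne0$ we find a solution by bisection. Start with a box containing $Q$, halve its longest side, estimate the optimum over each feasible half, and keep the better half. After a polynomial number $J$ of steps, $f_\theta$ varies by less than $\varepsilon|z^*|/2$ on the box. Computing the estimates with relative error a small constant times $\varepsilon/J$ loses at most another $\varepsilon|z^*|/2$. Any $x\in P$ mapped into the final box is therefore a solution. □

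## 3 Hardness

We need a small linear program whose projection stays inside $K_D$ and touches the moment curve only at solutions of an NP-hard problem. For $D=2$ this is the idea of [14, 17]. We pass to higher moments by multiplying constraints as in [19]; see [3] for related formulations of cyclic polytopes.

**Lemma 3.1** *Fix $D\ge2$. From a 3-CNF formula in $n-D$ variables we can construct in polynomial time a linear system describing a polytope $\Pi$, with a projection $\Pi'\subseteq K_D$, such that:*

*(i) if the formula is satisfiable, $\Pi'$ contains $\mu(s)$ for $D+1$ values of $s$ at mutual distances at least $9^{-D}$;*

*(ii) otherwise $m_2-m_1^2\ge81^{-n}/12$ on $\Pi'$.*

*Proof* Number the variables of the formula $D+1,\dots,n$, and add unused variables $1,\dots,D$. Introduce real variables $x_j$ and $x_{jl}$ ($j<l$) in $[0,1]$, and put

$$s=\sum_j9^{-j}x_j,\qquad q=\sum_j81^{-j}x_j+2\sum_{j<l}9^{-j-l}x_{jl}.$$

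Define a polytope $P_0$ by imposing $x_{jl}\ge x_j+x_l-1$, $q\le s$, and that the three literals of each clause sum to at least 1. It contains the point with all $x_j=1/2$ and $x_{jl}=0$.

Let $\rho_j=\min(x_j,1-x_j)$. On $P_0$ we have $x_j-x_j^2\ge\rho_j/2$ and $x_{jl}-x_jx_l\ge-\rho_j$. Hence

$$q-s^2\ \ge\ \sum_j81^{-j}\rho_j\Big(\frac12-\frac28\Big)=\frac14\sum_j81^{-j}\rho_j . \tag{3.1}$$

In particular $s^2\le q\le s$, so $(s,q)$ lies in the convex hull of the points $(u,u^2)$, $0\le u\le1$.

Let $\Pi$ consist of the pairs $(\mathcal E,m)$, where $\mathcal E$ is a linear functional on polynomials of degree at most $D$ in the variables of $P_0$, subject to

* $\mathcal E(1)=1$;
* $\mathcal E\ge0$ on every product of at most $D$ slacks of $P_0$;
* $\mathcal E(s^aq^b)=m_{a+2b}$ whenever $a+2b\le D$.

This is a linear system of polynomial size. It is bounded, because the constraints force $0\le\mathcal E\le\mathcal E(1)$ on monomials. Let $\Pi'$ be its projection onto $m$.

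Let $\pi(u)=\sum\pi_iu^i$ have degree at most $D$ and be non-negative on $[0,1]$. It factors into polynomials of degree at most 2, each non-negative on $[0,1]$. In each factor replace $u$ by $s$ and $u^2$ by $q$. The result is an affine function that is non-negative on $P_0$. By Farkas' lemma it is a non-negative combination of 1 and the slacks. Applying $\mathcal E$ to the product gives $\sum\pi_im_i\ge0$. As this holds for every such $\pi$, separation shows that $m\in K_D$.

A satisfying assignment, with $x_{jl}=x_jx_l$, gives an evaluation functional with $m=\mu(s)$. Varying the unused variables proves (i).

For (ii), the values of $\mathcal E$ on the variables form a point of $P_0$ with $s=m_1$ and $q=m_2$. If all $\rho_j<1/3$ there, rounding to the nearest integers satisfies every clause. So some $\rho_j\ge1/3$, and (3.1) applies. □

*Proof of Theorem 1.1(b)* The variances among the degenerations of order $D$ form a set definable over $\mathbb Q$. We may therefore fix one, $G$, with algebraic coefficients. By (R3),

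$$G(m)\ge c_0(m_2-m_1^2)^e\quad\text{on }K_D. \tag{3.2}$$

Write $\|\cdot\|$ for the sum of the absolute values of the coefficients. For an integer $J$, consider the pairs $(\theta,M)$ with

$$M(K_D)\subseteq\Gamma,\qquad\|F_\theta\circ M-G\|<2^{-J}.$$

They form a non-empty open set, defined by a fixed formula with the single parameter $2^{-J}$. By (R1) and (R2) we can compute a rational such pair of size $O(J)$ in time polynomial in $J$. Put $\ell(m)=(Mm)_0$. On $K_D$ we have $0<\ell\le\|\ell\|$ and $|F_\theta\circ M-G|<2^{-J}$.

Given a formula, construct $\Pi$. If $\Pi$ is empty, the formula is unsatisfiable. Otherwise replace the normalization $\mathcal E(1)=1$ by $\mathcal E(1)\ge0$ and $\ell(m)=1$. This defines a non-empty polytope $P$. Let $L$ map its points to $((Mm)_1,\dots,(Mm)_k)\in\Delta$. Then

$$z^*=\min_{m\in\Pi'}\frac{F_\theta(Mm)}{\ell(m)^d}.$$

Suppose the formula is satisfiable. By Lagrange interpolation, one of the $D+1$ points in Lemma 3.1(i) has $\ell(\mu(s))\ge c_1\|\ell\|$, for a rational constant $c_1>0$. Since $G(\mu(s))=0$,

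$$z^*\le t:=2^{-J}(c_1\|\ell\|)^{-d}.$$

If the formula is unsatisfiable, Lemma 3.1(ii) and (3.2) give, for a constant $c_2$ and $J>c_2n$,

$$z^*\ge(2^{-c_2n}-2^{-J})\,\|\ell\|^{-d}.$$

Choose $J$ as a sufficiently large constant times the size of the system for $\Pi$. The instance then has size $O(J)$, and the last bound exceeds $2^{J/2}t$. □

## 4 Product problems and other examples

Call $f$ *flat* on $\Delta$ if no non-zero degeneration vanishes on the moment curve. Flat polynomials fall under Theorem 1.1(a).

**Lemma 4.1** *Affine functions are flat, and so are products of flat polynomials. If $f_1,\dots,f_j$ are flat and non-negative on $\Delta$, and $f$ lies between two positive constant multiples of their sum on $\Delta$, then $f$ is flat.*

*Proof* The first claim holds because the moment curve spans $\mathbb R^{D+1}$.

For a product, normalize the factors and pass to a convergent subsequence. A non-zero degeneration is then a product of non-zero degenerations of the factors. Their restrictions to the curve are non-zero polynomials in $s$, and so is their product.

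For the last claim, homogenize all polynomials to a common degree, which multiplies them by powers of $Y_0$. Along a sequence defining a degeneration $G$ of $f$, the forms belonging to the $f_i$ are bounded on $K_D$. So a subsequence of them converges to degenerations $G_i\ge0$ whose sum is comparable to $G$ on $K_D$. If $G$ vanishes on the curve, every $G_i$ does. Then all $G_i=0$, and $G=0$. □

Thus there is an FPTAS for every product of a fixed number of affine functions, whatever their signs. For polytopes this contains the approximation result of [12]. The lemma also covers polynomials with non-negative coefficients on $\mathbb R^k_+$, as in [15]. It covers $1+(y_1y_2-1)^2$ as well, since this is comparable to $1+y_1^2y_2^2$.

On the other hand, substituting $Y=(m_0/\omega,\,m_1,\,\omega m_2)$ and letting $\omega\to\infty$ turns the homogenization of $1+(y_2-y_1^2)^2$ into $(m_0m_2-m_1^2)^2$. Rosenbrock's function $(1-y_1)^2+100(y_2-y_1^2)^2$ degenerates to a multiple of the same variance. Both are therefore inapproximable over polytopes with $\Delta=\mathbb R^2$.

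*Quadratics.* Let $d=2$ and $\Delta=\mathbb R^k$. A variance exists exactly when the homogenized form $F$ has at least one positive and at least two negative eigenvalues.

Indeed, the Gram matrix of a quadratic variance at three points of the curve has zero diagonal and positive entries elsewhere. It thus has one positive and two negative eigenvalues, and degeneration cannot increase these counts. Conversely, under the eigenvalue condition, $F$ restricts to $m_0m_2-m_1^2$ on a three-dimensional subspace, which we may choose not to lie in $\{Y_0=0\}$. Passing to a subarc and changing sign if necessary places the curve in $\Gamma$. So the FPTAS for $y_1y_2$ does not survive the subtraction of a positive constant.

*The cubic discriminant.* Part (a) also applies to sign-changing polynomials whose zero sets are curved and singular. Let $\Delta=\mathbb R^4$ and

$$\operatorname{disc}=b^2c^2-4ac^3-4b^3e-27a^2e^2+18abce,$$

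the discriminant of $ax^3+bx^2y+cxy^2+ey^3$. It is positive exactly when the cubic has three distinct real roots. We show that it admits an FPTAS.

Suppose $G=\lim\operatorname{disc}\circ M_i$ is a variance, and fix $m^*$ with $G(m^*)>0$. Substitutions of determinant $\pm1$ preserve the discriminant and act transitively on each of its positive level sets. So we may assume that $M_im^*$ converges to a cubic $p$ with $\operatorname{disc}(p)>0$.

If the $M_i$ were unbounded, there would be a cubic $v\ne0$ with $\operatorname{disc}(p+\lambda v)$ constant in $\lambda$. Then $\operatorname{disc}(v)=0$, so in suitable coordinates $v$ is a multiple of $x^3$ or $x^2y$. In either case constancy forces $c=e=0$ for $p$, which contradicts $\operatorname{disc}(p)>0$. Hence $G=\operatorname{disc}\circ M$ for some $M$.

The cubics $p_s=M\mu(s)$ have a multiple root, whereas $p_s+p_{s'}$ has three distinct real roots for $s\ne s'$. On some interval, after a change of coordinates and setting $y=1$,

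$$p_s=u(s)\,(x-\xi(s))^2(x-\zeta(s))$$

with continuous $u\neq0,\xi,\zeta$, and either $\xi=\zeta$ throughout or $\xi\ne\zeta$ throughout. In the first case $p_s+p_{s'}$ is monotone. In the second, for $s'$ near $s$, it has two roots near $\xi(s)$ but does not change sign there. Both cases contradict the existence of three distinct real roots.

We close with two limitations. The constants in Sect. 2 come from Ramsey's theorem, so the algorithm is not practical as it stands. The proof also relies on the objective being a polynomial, and we do not know whether the dichotomy extends to rational functions.
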